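# The RLD Fisher information is the asymptotic classical cost of simulating a regular family of quantum channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Reverse estimation asks how much classical Fisher information is needed to simulate a quantum statistical model. Katariya and Wilde asked whether this task gives an operational meaning to the right logarithmic derivative (RLD) Fisher information of quantum channels. We answer this question in the limit of many channel uses, for any number of parameters. Our results concern continuously differentiable families of finite-dimensional channels on a compact parameter set that are *regular*, meaning that the support of the Choi operator is constant. With vanishing error, the optimal cost per use is the RLD Fisher information. With no error, it is given by the same formula maximized over a larger set of "virtual" input states. The two costs agree for channels of full Choi rank, and otherwise their ratio can be arbitrarily large. In both cases, one simulator attains the optimal cost at all parameter values simultaneously, and it can replace the channel in any sequential protocol.

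## 1 Introduction

Quantum estimation theory asks how much classical Fisher information can be extracted from a quantum system. One can also ask how much must be supplied in order to produce the system. For a family of channels $\{\mathcal N_\theta\}_\theta$, this means writing

$$
\mathcal N_\theta^{\otimes n}=\sum_x p_\theta(x)\,\mathcal E_x, \tag{1.1}
$$

where the channels $\mathcal E_x$ do not depend on $\theta$ and the *program* $p_\theta$ has as little Fisher information as possible. Decompositions of this kind are a standard source of precision limits in noisy metrology [4–7].

Matsumoto introduced this task for states and called it reverse estimation [2]. For one parameter, with (1.1) required only to first order at a point, he proved that the optimal cost is the RLD Fisher information. He later formulated the local problem for channels [5].

Hayashi defined the RLD Fisher information of a channel family [3]. In terms of the Choi operator $\Gamma_\theta$, it is

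$$
\widehat I_F(\theta)=\left\|\operatorname{Tr}_B\!\left[(\partial_\theta\Gamma_\theta)\Gamma_\theta^{-1}(\partial_\theta\Gamma_\theta)\right]\right\|_\infty \tag{1.2}
$$

if $\operatorname{supp}\partial_\theta\Gamma_\theta\subseteq\operatorname{supp}\Gamma_\theta$, and $+\infty$ otherwise. It is finite precisely when a local classical simulation exists [7]. Katariya and Wilde proved a chain rule for (1.2), and they left open whether it equals the optimal cost of local simulation [1].

The difficulty is that the program is drawn before the channel input is known. Matsumoto's construction, applied to the Choi operator, produces maps $\mathcal E_x$ that do not preserve the trace. Their probabilities depend on the input, which the simulator cannot inspect without changing the channel.

In this paper, we determine the asymptotic cost for all regular families. For full Choi rank, the question of [1] has an affirmative answer, and (1.1) can be made to hold exactly on the whole parameter set. For deficient rank the answer is negative in general. We find the correct quantity in that case, and we show that (1.2) is recovered once a vanishing error is allowed.

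Our constructions adapt three established ideas: the joint measurement of Arthurs and Kelly [13], Lindeberg's replacement argument [14], and the use of accumulated variance as a clock, as in the game-theoretic central limit theorem [15]. Lindeberg's argument serves here to prove positivity of an operator, which is why the simulation can be exact.

Several related works address different tasks. The RLD bound has been extended to several parameters [8] and to processes without definite causal order [10], and its attainability in estimation is studied in [9]. The number of bits needed to communicate a channel from a family is studied in [11]. For states, approximate simulation by Gaussian models is the subject of local asymptotic normality [12].

Section 2 summarizes the results, Section 3 fixes notation, and Section 4 defines the task and states the theorems. Section 5 contains the converses, and Sections 6 and 7 contain the constructions. Section 8 gives consequences and examples. Three technical lemmas are proved in Appendix A.

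## 2 Summary of Results

Unless stated otherwise, families are regular and costs are per channel use as $n\to\infty$.

1. With vanishing error, a Fisher information matrix is achievable if and only if it dominates the RLD matrix of the channel output for every input state (Theorem 3). For one parameter, the cost is (1.2). The converse also shows that a family with infinite RLD Fisher information at an interior point has no finite cost.

2. With no error, the same statement holds with virtual states in place of input states (Theorem 4). Exact simulation on the whole parameter set costs no more than first-order simulation at each point.

3. For one parameter and full Choi rank, (1.2) is the largest additive Fisher information of channels (Corollary 13). In the same setting, the cost of exact simulation from a quantum program is the regularized symmetric logarithmic derivative (SLD) Fisher information (Proposition 14).

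4. For a decay channel with an unknown branching ratio, the exact cost exceeds (1.2) by an arbitrarily large factor (Section 8.3).

## 3 Quantum information preliminaries

All quantum systems are finite dimensional. The Choi operator $\Gamma_{RB}$ of a channel from $A$ to $B$ is positive semi-definite and satisfies $\operatorname{Tr}_B\Gamma=I_R$.

An *$n$-comb* is a channel from $A^n$ to $B^n$ whose Choi operator $\Gamma^{[n]}$ obeys

$$
\operatorname{Tr}_{B_k}\Gamma^{[k]}=\Gamma^{[k-1]}\otimes I_{R_k}\quad(1\le k\le n),\qquad \Gamma^{[0]}=1.
$$

We use the following facts from [16, 17].

- A comb can be implemented one use at a time with an internal memory.
- Positive semi-definite operators that sum to the Choi operator of a comb form a *sequential instrument*. It can be implemented in the same way, with a classical outcome at the end.
- In a sequential protocol, the outcome with Choi operator $G$ has probability $\operatorname{Tr}[SG]$. The operator $S\ge0$ describes the protocol and ranges over a compact set.

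The *strategy distance* between two combs is the largest trace-norm distance between the final states of a sequential protocol. It is at least the diamond distance.

For an operator $L$ on a space $E$, let $L^a$ denote $L$ acting on factor $a$ of $E^{\otimes m}$, and set $L^{(m)}:=\sum_aL^a$. For $Z$ on $E^{\otimes k}$, let $\operatorname{Sym}_m(Z)$ be the average of $Z\otimes I^{\otimes(m-k)}$ over all permutations. A scalar added to a matrix stands for that multiple of the identity.

The quantum de Finetti theorem [18] states that, for every permutation-invariant state on $E^{\otimes m}$, there is a probability measure $\nu$ on states such that each $k$-party marginal is within $4k(\dim E)^2/m$ of $\int\omega^{\otimes k}d\nu(\omega)$ in trace norm. Hence, for fixed Hermitian $Z$,

$$
\|\operatorname{Sym}_m(Z)\|_\infty\le\max_\omega\left|\operatorname{Tr}[\omega^{\otimes k}Z]\right|+O(1/m). \tag{3.1}
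$$

The first and second *moments* of a positive operator-valued measure (POVM) $P$ on $\mathbb R^d$ are the operators $\int y_i\,P(dy)$ and $\int y_iy_j\,P(dy)$. We also use the fact that the mean of an integrable random vector in finite dimension is a finite convex combination of its values. We refer to this as Carathéodory's theorem.

## 4 Setting of reverse estimation of quantum channels

### 4.1 Programs and simulators

Let $\Theta\subset\mathbb R^d$ be compact and equal to the closure of its interior. Let $\{\mathcal N_\theta\}_\theta$ be continuously differentiable on a neighborhood of $\Theta$, and write $\partial_j:=\partial/\partial\theta_j$.

We call the family *regular* if $E:=\operatorname{supp}\Gamma_\theta$ is independent of $\theta$ on this neighborhood. For a family of constant Choi rank on a connected domain, this is equivalent to the finiteness condition for the RLD Fisher information in every direction. Let $\Pi$ be the projection onto $E$.

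**Definition 1.** A *virtual state* is a Hermitian operator $X_R$ such that $\operatorname{Tr}X=1$ and $\Pi(X\otimes I_B)\Pi\ge0$. Its *RLD matrix* is the Hermitian $d\times d$ matrix

$$
Q_\theta(X)_{ij}:=\operatorname{Tr}\!\left[(X\otimes I_B)(\partial_i\Gamma_\theta)\Gamma_\theta^{-1}(\partial_j\Gamma_\theta)\right], \tag{4.1}
$$

with the inverse taken on $E$.

Every state is a virtual state, and for full Choi rank there are no others. If $X$ is a positive definite state, then (4.1) is the RLD Fisher information matrix of the output $X^{1/2}\Gamma_\theta X^{1/2}$.

A *program* is a family of probability densities $p_\theta(x)$ that is continuously differentiable as a map into $L^1$. Its Fisher information matrix is

$$
I(p_\theta)_{ij}:=\int \frac{\partial_ip_\theta\,\partial_jp_\theta}{p_\theta}.
$$

The integral is over the set where $p_\theta>0$, and it is infinite unless $\nabla p_\theta$ vanishes almost everywhere off this set. A *simulator* is a measurable family of $n$-combs $\mathcal E_x$ independent of $\theta$. Together they produce $\widetilde{\mathcal N}_\theta:=\int p_\theta(x)\mathcal E_x\,dx$.

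**Definition 2.** Let $J(\theta)$ be a real symmetric matrix depending continuously on $\theta\in\Theta$.

- $J$ is *achievable with vanishing error* if, for every $\varepsilon>0$ and all large $n$, there are a program and a simulator such that, for all $\theta\in\Theta$, we have $I(p_\theta)\le n(J(\theta)+\varepsilon)$ and $\widetilde{\mathcal N}_\theta$ is within strategy distance $\varepsilon$ of $\mathcal N_\theta^{\otimes n}$.
- $J$ is *exactly achievable* if the same holds with $\widetilde{\mathcal N}_\theta=\mathcal N_\theta^{\otimes n}$.
- $J$ is *locally achievable at $\theta_0$* if, for every $\varepsilon>0$, there are $n$, a program and a simulator such that $I(p_{\theta_0})\le n(J(\theta_0)+\varepsilon)$, and $\widetilde{\mathcal N}_\theta$ and $\mathcal N_\theta^{\otimes n}$ have the same value and first derivatives at $\theta_0$.

### 4.2 Main theorems

**Theorem 3 (Vanishing error).** *For a regular family, $J$ is achievable with vanishing error if and only if $J(\theta)\ge Q_\theta(X)$ for every $\theta\in\Theta$ and every state $X$.*

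**Theorem 4 (No error).** *For a regular family, the following are equivalent:*

1. *$J$ is exactly achievable.*
2. *$J$ is locally achievable at every point of $\Theta$.*
3. *$J(\theta)\ge Q_\theta(X)$ for every $\theta\in\Theta$ and every virtual state $X$.*

Both converses remain valid if the $\mathcal E_x$ are arbitrary channels and the error is measured in diamond distance.

**Corollary 5.** *For a regular one-parameter family, the least cost with vanishing error is $\widehat I_F(\theta)$. The least exact cost and the least local cost both equal the semi-definite program*

$$
C(\theta):=\max\{Q_\theta(X):X=X^\dagger,\ \operatorname{Tr}X=1,\ \Pi(X\otimes I_B)\Pi\ge0\}. \tag{4.2}
$$

*For full Choi rank, $C(\theta)=\widehat I_F(\theta)$.*

**Proof.** The maximum of $Q_\theta(X)$ over states is (1.2). Both maxima are continuous in $\theta$, because $Q_\theta(X)$ depends on $X$ only through $\Pi(X\otimes I_B)\Pi$, which ranges over a fixed compact set. Now apply the two theorems. ∎

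### 4.3 Simulators as measurements

Fix a point and write $\Gamma$ for the Choi operator there. For an operator $F$ on $E^{\otimes n}$, set

$$
[F]:=(\Gamma^{\otimes n})^{1/2}F(\Gamma^{\otimes n})^{1/2},\qquad L_j:=\Gamma^{-1/2}(\partial_j\Gamma)\Gamma^{-1/2}.
$$

Then $[I]=\Gamma^{\otimes n}$ and $[L_j^{(n)}]=\partial_j\Gamma^{\otimes n}$.

For one use, define the unital map $\Phi(F):=\operatorname{Tr}_B[F]=\operatorname{Tr}_B(\Gamma^{1/2}F\Gamma^{1/2})$. Its adjoint is $\Phi^\dagger(X)=\Gamma^{1/2}(X\otimes I_B)\Gamma^{1/2}$. For a state $\omega$ on $E$, let

$$
q(\omega)_{ij}:=\operatorname{Tr}[\omega L_iL_j],\qquad\text{so that}\qquad Q(X)=q(\Phi^\dagger(X)).
$$

Let $\mathcal S_0$ be the real space of Hermitian operators annihilated by $\Phi$, and let $\mathcal S:=\mathbb RI+\mathcal S_0$. Three facts follow from the definitions.

- **(F1)** $L_j\in\mathcal S_0$, because $\operatorname{Tr}_B\partial_j\Gamma=0$.
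- **(F2)** A state $\omega$ is orthogonal to $\mathcal S_0$ if and only if $\omega=\Phi^\dagger(X)$ for a virtual state $X$.
- **(F3)** For $F\in\mathcal S^{\otimes n}$, we have $\Phi^{\otimes n}(F)=\langle F\rangle I$ for a real number $\langle F\rangle$. If also $F\ge0$ and $\langle F\rangle=1$, then $[F]$ is the Choi operator of a comb.

The comb conditions in (F3) hold because $\mathrm{id}\otimes\Phi$ maps $\mathcal S^{\otimes k}$ into $\mathcal S^{\otimes(k-1)}\otimes I$. A local simulation therefore results from any POVM with effects in $\mathcal S^{\otimes n}$ and first moments $L_j^{(n)}$.

We will join local programs with a partition of unity. Suppose that $w_c$ are finitely many smooth functions with $\sum_cw_c^2=1$ near $\Theta$, and that $p^c_\theta$ is a program near the support of $w_c$. Then $p_\theta(c,x):=w_c(\theta)^2p^c_\theta(x)$ is a program. Since each score has mean zero,

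$$
I(p_\theta)\le4\sum_c\nabla w_c\nabla w_c^T+\sum_cw_c^2\,I(p^c_\theta). \tag{4.3}
$$

## 5 Limits on reverse estimation

### 5.1 Local simulation

The usual proof of RLD monotonicity continues to apply to virtual states.

**Proposition 6.** *If a program simulates $n$ uses of a regular family to first order at a point, then at that point $I(p)\ge nQ(X)$ for every virtual state $X$.*

**Proof.** Assume that $I(p)$ is finite, and let $\ell_j:=\partial_jp/p$. Let $\Gamma_x$ be the Choi operator of $\mathcal E_x$. Since $\int p\,\Gamma_x=\Gamma^{\otimes n}$, we can write $p(x)\Gamma_x=[F(x)]$ with $F(x)\ge0$ on $E^{\otimes n}$. Then $\int F=I$ and $\int\ell_jF=L_j^{(n)}$.

The operator $\omega:=\Phi^\dagger(X)$ is a state, and

$$
\operatorname{Tr}[\omega^{\otimes n}F(x)]=p(x)\operatorname{Tr}[(X\otimes I_B)^{\otimes n}\Gamma_x]=p(x).
$$

For $c\in\mathbb C^d$, set $z:=\sum_jc_j\ell_j$ and $Z:=\sum_jc_jL_j^{(n)}$. Then

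$$
0\le\int(z-Z)^\dagger F\,(z-Z)=\int|z|^2F-Z^\dagger Z.
$$

Take the expectation in $\omega^{\otimes n}$. Since $\operatorname{Tr}[\omega L_j]=0$, this gives $c^\dagger I(p)c\ge n\,c^\dagger q(\omega)c$. ∎

### 5.2 Simulation with vanishing error

A small error gives no control of derivatives. We therefore average over a window of parameters and integrate by parts.

**Proposition 7.** *Let the family be continuously differentiable, not necessarily regular, and let $J$ be achievable with vanishing error. At every interior point $\theta_0$, we have $\operatorname{supp}\partial_j\Gamma\subseteq\operatorname{supp}\Gamma$ for all $j$, and $J(\theta_0)\ge Q_{\theta_0}(X)$ for every state $X$.*

**Proof.** By continuity, it suffices to take $X>0$. Feed a purification of $X$ into each use. The true output is $\rho_\theta^{\otimes n}$, where $\rho_\theta=X^{1/2}\Gamma_\theta X^{1/2}$. The simulated output has the form $\tilde\rho_\theta=\int p_\theta(x)\sigma_x\,dx$. Choose a sequence of simulations with $n\to\infty$ and $\varepsilon\to0$.

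For any operator $W$ and any $c\in\mathbb C^d$, the Cauchy–Schwarz inequality gives

$$
\left|c\cdot\nabla\operatorname{Tr}[\tilde\rho_\theta W]\right|^2\le c^\dagger I(p_\theta)c\int p_\theta\,|\operatorname{Tr}[\sigma_xW]|^2\le c^\dagger I(p_\theta)c\;\operatorname{Tr}[\tilde\rho_\theta WW^\dagger].
$$

Put $\theta=\theta_0+u/\sqrt n$, and let $w(u)$ be a smooth, compactly supported probability density. Integration by parts and Jensen's inequality give

$$
\left|\int(c\cdot\nabla w)\operatorname{Tr}[\tilde\rho_\theta W]\,du\right|^2\le\left(c^\dagger J(\theta_0)c+o(1)\right)\int w\operatorname{Tr}[\tilde\rho_\theta WW^\dagger]\,du. \tag{5.1}
$$

Write $\rho:=\rho_{\theta_0}$. Let $Z=H_1+iH_2$, with $H_1,H_2$ Hermitian and $\operatorname{Tr}[\rho Z]=0$. For $t>0$, take

$$
W:=t^{-1}\sin\!\left(tH_1^{(n)}/\sqrt n\right)+it^{-1}\sin\!\left(tH_2^{(n)}/\sqrt n\right).
$$

Since $\|W\|_\infty\le2/t$, replacing $\tilde\rho_\theta$ by $\rho_\theta^{\otimes n}$ changes both sides of (5.1) by $o(1)$.

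On the support of $w$, the sixth moments of $H_a^{(n)}/\sqrt n$ are bounded uniformly in $n$. Also $|t^{-1}\sin(ts)-s|\le t^2|s|^3/6$. Thus $W$ is within $O(t^2)$ of $Z^{(n)}/\sqrt n$, uniformly in $n$, in the seminorm $V\mapsto\operatorname{Tr}[\rho_\theta^{\otimes n}VV^\dagger]^{1/2}$.

The mean of $Z^{(n)}/\sqrt n$ converges to $g(u):=\sum_ju_j\operatorname{Tr}[(\partial_j\rho)Z]$. Its squared seminorm converges to $\operatorname{Tr}[\rho ZZ^\dagger]+|g(u)|^2$. Let $n\to\infty$, then $t\to0$, and finally concentrate $w$ at the origin. With $D:=\sum_jc_j\partial_j\rho$, we obtain

$$
|\operatorname{Tr}[DZ]|^2\le c^\dagger J(\theta_0)c\;\operatorname{Tr}[\rho ZZ^\dagger]. \tag{5.2}
$$

Let $\Pi_\rho^\perp$ project onto the kernel of $\rho$. The choice $Z=\Pi_\rho^\perp D^\dagger$ in (5.2) gives $\Pi^\perp_\rho D^\dagger=0$, which is the support condition. The choice $Z=\rho^{-1}D^\dagger$ then gives

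$$
\bar c^{\,\dagger}Q_{\theta_0}(X)\bar c=\operatorname{Tr}[D\rho^{-1}D^\dagger]\le c^\dagger J(\theta_0)c=\bar c^{\,\dagger}J(\theta_0)\bar c.\qquad∎
$$

For a regular family, continuity extends the inequality to all of $\Theta$. This proves the converse part of Theorem 3.

## 6 Exact simulation

Fix $\theta_0$, write $J:=J(\theta_0)$, and suppose that $J\ge Q_{\theta_0}(X)$ for every virtual state $X$. We first make the first two moments of a measurement independent of the input. We then make its entire distribution independent of the input.

### 6.1 Matching two moments

**Proposition 8.** *For every $\varepsilon>0$, there are $m$ and a finitely supported POVM $P$ on $E^{\otimes m}$, with outcomes in $\mathbb R^d$, such that:*

- *$P(0)$ is positive definite;*
- *the first moments are $L_j^{(m)}$;*
- *the second moments $Y_{ij}$ lie in $\mathcal S^{\otimes m}$, and the matrix $\langle Y\rangle$ is at most $m(J+\varepsilon)$.*

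**Proof.** Let $\varepsilon':=\varepsilon/(1+12d)$, and let $\{A_l\}$ be a basis of $\mathcal S_0$. Define

$$
\Sigma(\omega):=J+\varepsilon'+\kappa\sum_l\left(\operatorname{Tr}[\omega A_l]\right)^2.
$$

The states at which $J+\varepsilon'-q(\omega)$ is not positive definite form a compact set. By (F2) and the hypothesis, the sum over $l$ does not vanish on this set. Hence $\Sigma(\omega)>q(\omega)$ for all states when $\kappa$ is large.

We have $\Sigma(\omega)_{ij}=\operatorname{Tr}[\omega^{\otimes2}Z'_{ij}]$, where

$$
Z'_{ij}:=(J+\varepsilon')_{ij}I+\kappa\,\delta_{ij}\sum_lA_l\otimes A_l.
$$

Set

$$
Y'_{ij}:=\sum_{a\ne b}L_i^aL_j^b+m\operatorname{Sym}_m(Z'_{ij}).
$$

These operators lie in $\mathcal S^{\otimes m}$, and $\langle Y'\rangle=m(J+\varepsilon')$.

Apply Lemma 15 with accuracy $\varepsilon'$, and apply (3.1) to $Z_{ij}-Z'_{ij}\otimes I$. For large $m$, this gives a POVM with first moments $L_j^{(m)}$ whose second moments are within $2m\varepsilon'$ of $Y'_{ij}$. Lemma 16 converts it into the required POVM, with $Y=Y'+12dm\varepsilon'$. ∎

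### 6.2 Matching the distribution

**Proposition 9.** *For every $\varepsilon>0$, there are $n$, finitely many points $x\in\mathbb R^d$ with probabilities $p_x>0$, and operators $F_x\ge0$ in $\mathcal S^{\otimes n}$ with $\langle F_x\rangle=1$, such that*

$$
\sum_xp_xF_x=I,\qquad\sum_xp_xx_jF_x=L_j^{(n)},\qquad\sum_xp_x\,xx^T\le n(J+\varepsilon). \tag{6.1}
$$

**Proof.** Take $P$ from Proposition 8 with $\varepsilon/2$, and choose $\eta>0$ with $P(0)\ge\eta I$. Let $\pi$ be any linear projection of the Hermitian operators onto $\mathcal S^{\otimes m}$. Set

$$
K(y):=\pi(P(y)),\qquad D(y):=K(y)-P(y).
$$

The operators $K(y)$ need not be positive. However, the moments of $P$ of orders zero, one and two lie in $\mathcal S^{\otimes m}$, so those of $D$ vanish.

Let $\phi$ be the density of Lemma 17. For a number $N$ of blocks, put $b:=N^{-2/5}$ and $\phi_b(x):=b^d\phi(bx)$. Define

$$
F(x):=\sum_{y_1,\dots,y_N}\phi_b\Big(x-\sum_ay_a\Big)\,K(y_1)\otimes\cdots\otimes K(y_N)\ \in\ \mathcal S^{\otimes mN}.
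$$

Define $F_P(x)$ in the same way with $P$ in place of $K$. It is positive definite. We show that $F(x)$ is positive definite as well.

Because the low moments of $D$ vanish, Taylor's formula gives, for smooth $f$,

$$
\sum_yD(y)f(z-y)=\sum_yD(y)\int_0^1\frac{(1-s)^2}{2}\,(-y\cdot\nabla)^3f(z-sy)\,ds. \tag{6.2}
$$

By Lemma 17, a derivative of $\phi_b$ of order $3k$ in unit directions is bounded by $(cb)^{3k}\phi_b$. The first-order bound also gives $\phi_b(z-y)\le e^{cb|y|}\phi_b(z)$. Applying (6.2) in each of $k$ variables, we find

$$
\Big\|\sum_{y_1,\dots,y_k}\phi_b\Big(z-\sum_ay_a\Big)D(y_1)\otimes\cdots\otimes D(y_k)\Big\|_\infty\le(c_1b^3)^k\phi_b(z), \tag{6.3}
$$

where $c_1:=\frac16\sum_y\|D(y)\|_\infty(c|y|)^3e^{c|y|}$ is independent of $k$ and $N$. The Hermitian operator in (6.3) is therefore at least $-(c_1b^3/\eta)^k\phi_b(z)P(0)^{\otimes k}$.

Now expand each factor of $F(x)$ as $K=P+D$. Consider the term with $D$ at a given set of $k$ positions. The other factors are positive, so we may substitute the preceding lower bound. The result is $-(c_1b^3/\eta)^k$ times the part of the sum defining $F_P(x)$ in which those $k$ outcomes are zero. Hence this term is at least $-(c_1b^3/\eta)^kF_P(x)$. Summing over all nonempty sets of positions gives

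$$
F(x)\ge\left[2-(1+c_1b^3/\eta)^N\right]F_P(x).
$$

Since $Nb^3\to0$, the right side is positive definite for every $x$ when $N$ is large.

Let $n:=mN$. Since $\phi$ is even, $\int F=I$ and $\int x_jF=L_j^{(n)}$. The function $p(x):=\langle F(x)\rangle$ is a probability density. It is the convolution of $\phi_b$ with $N$ copies of the signed measure $\langle K\rangle$, which has total mass one and mean zero. Its covariance is therefore

$$
N\langle Y\rangle+O(b^{-2})\le n(J+\varepsilon/2)+O(N^{4/5}).
$$

Fix a large $N$. Carathéodory's theorem, applied to the random vector $(F/p,\ xF/p,\ xx^T)$, gives (6.1). ∎

By (F3), each $[F_x]$ is a comb. Thus (6.1) is a local simulation, with $\partial_jp_x=p_xx_j$.

### 6.3 From local to global simulation

**Proposition 10.** *For every $\varepsilon>0$, there are $m$ and a finite program that simulates $\mathcal N_\theta^{\otimes m}$ exactly on a neighborhood $U$ of $\theta_0$, with $I(p_\theta)\le m(J(\theta)+\varepsilon)$ on $U\cap\Theta$.*

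**Proof.** Apply Proposition 9 with $\varepsilon/2$, and call its block length $m$. Consider the affine space

$$
\mathcal A:=\{[F]:F\in\mathcal S^{\otimes m},\ \langle F\rangle=1\}.
$$

By regularity, it contains every $\Gamma_\theta^{\otimes m}$. All of its points near $\Gamma_{\theta_0}^{\otimes m}=[I]$ are combs. Choose combs $G_z$ that are the vertices of a full-dimensional simplex in $\mathcal A$ with $[I]$ in its interior.

For small $\eta>0$, put $\delta:=\theta-\theta_0$ and $p_\theta(x):=p_x(1-\eta+x\cdot\delta)$. The remainder is

$$
R_\theta:=\Gamma_\theta^{\otimes m}-\sum_xp_\theta(x)[F_x]=\eta[I]+\left(\Gamma_\theta^{\otimes m}-[I]-\delta\cdot[L^{(m)}]\right).
$$

We have $R_\theta/\eta\in\mathcal A$. The term in parentheses vanishes at $\theta_0$ together with its first derivatives. Hence $R_\theta=\sum_zr_\theta(z)G_z$, where the coefficients are continuously differentiable, sum to $\eta$, are positive near $\theta_0$, and have zero gradient at $\theta_0$.

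The numbers $p_\theta(x)$ and $r_\theta(z)$ together form an exact program near $\theta_0$. Its Fisher information is continuous, and at $\theta_0$ it equals $(1-\eta)^{-1}\sum_xp_xxx^T$. Choose $\eta$ small, and then $U$ small. ∎

**Proof of Theorem 4.** Statement 1 implies statement 2 by differentiation, since $\Theta$ is the closure of its interior. Statement 2 implies statement 3 by Proposition 6.

Assume statement 3. Cover $\Theta$ by finitely many neighborhoods $U_c$ from Proposition 10, with block lengths $m_c$. We may choose each one so small that $\Gamma_\theta$ stays in a compact subset of the interior of a simplex of one-use channels. Its barycentric coordinates then form an exact one-use program with bounded Fisher information.

On $U_c$, simulate $\lfloor n/m_c\rfloor$ blocks independently, and simulate the remaining uses one at a time. The Fisher information is at most $n(J(\theta)+\varepsilon)+O(1)$. Join these programs with a partition of unity that does not depend on $n$. By (4.3), this adds $O(1)$, which proves statement 1. ∎

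## 7 Simulation with vanishing error

We now assume only that $J(\theta)\ge Q_\theta(X)$ for states $X$. Extend $J$ continuously to a neighborhood of $\Theta$.

### 7.1 A covariance bound for sequential protocols

**Proposition 11.** *For every $\varepsilon>0$, there are a constant $M$ and a neighborhood of $\Theta$ with the following property. At each point $\theta_c$ of the neighborhood, there are $m\le M$ and a finitely supported POVM $P$ on $E^{\otimes m}$, with outcomes $|y|\le M$ and first moments $L_j^{(m)}$. In every sequential protocol, the instrument $\{[P(y)]\}_y$ satisfies*

$$
\mathbb E[y]=0,\qquad\mathbb E[yy^T]\le m(J(\theta_c)+\varepsilon). \tag{7.1}
$$

**Proof.** First fix $\theta_0\in\Theta$, and let $\Omega:=\{\Phi^\dagger(X):X\text{ a state}\}$. For $\varepsilon'>0$ and large $\kappa$, compactness gives

$$
\Sigma(\omega):=J(\theta_0)+\varepsilon'+\kappa\operatorname{dist}(\omega,\Omega)>q(\omega)
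$$

for all states $\omega$. Apply Lemma 15 to $\Sigma$ with accuracy $\varepsilon'$.

A protocol $S$ on $m$ uses defines a state $\omega_m$ on $E^{\otimes m}$ through $\operatorname{Tr}(\omega_mF)=\operatorname{Tr}(S[F])$. By (F3) and linearity, this equals $\langle F\rangle$ on $\mathcal S^{\otimes m}$. Thus $\mathbb E[y]=0$, and (A.1) gives

$$
m^{-1}\mathbb E[y_iy_j]=\operatorname{Tr}[\omega_m\operatorname{Sym}_m(Z_{ij})]+o(1). \tag{7.2}
$$

Take any sequence of protocols with $m\to\infty$. Along a subsequence, all fixed marginals of the symmetrized states converge to those of a de Finetti mixture with measure $\nu$. We claim that $\nu$ is supported on $\Omega$.

Let $A$ be Hermitian with $\Phi(A)\le0$. Measuring $A$ on every factor of $\omega_m$ amounts to replacing each channel use by an instrument. Conditioned on earlier outcomes, each outcome has mean $\operatorname{Tr}[X\Phi(A)]\le0$ for some state $X$. By Azuma's inequality, the average outcome exceeds a given positive number with probability tending to zero.

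This average is bounded, and its moments converge to those of $\operatorname{Tr}[\omega A]$ under $\nu$. Hence $\operatorname{Tr}[\omega A]\le0$ on the support of $\nu$. These half-spaces cut out the compact convex set $\Omega$ from the state space, which proves the claim.

Every limit point of the matrices in (7.2) is therefore at most $J(\theta_0)+(1+d)\varepsilon'$. For small $\varepsilon'$ and some large $m$, we obtain (7.1) with $\varepsilon/3$, for all protocols. By Lemma 16, we may take $P$ finitely supported and $P(0)>0$, with $\varepsilon/2$ in place of $\varepsilon/3$.

At a nearby point $\theta_c$, the required first moments change by small operators $D_j$. Add the effects $(\|D_j\|_\infty\pm D_j)/2$ at the outcomes $\pm e_j$, and subtract their sum from $P(0)$. This gives the required first moments. Since the set of protocols is compact, (7.1) holds for $\theta_c$ close enough to $\theta_0$. Finitely many such neighborhoods cover $\Theta$. ∎

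### 7.2 Simulation from a Gaussian program

**Proposition 12.** *Fix $\varepsilon,K>0$, and let $\theta_c$ range over a sufficiently small compact neighborhood of $\Theta$. Put $T:=n(J(\theta_c)+3\varepsilon)$ and $\delta:=\theta-\theta_c$. The Gaussian program with mean $T\delta$ and covariance $T$ has Fisher information $T$. It simulates $\mathcal N_\theta^{\otimes n}$ with strategy distance $o(1)$, uniformly in $\theta_c$ and in $|\delta|\le K/\sqrt n$.*

**Proof.** Take $m$ and $P$ from Proposition 11. We simulate $N:=\lceil n/m\rceil$ blocks and discard any extra uses. For small $\mu\in\mathbb R^d$, the operators $(1+\mu\cdot y)[P(y)]$ are positive and sum to the comb $[I+\mu\cdot L^{(m)}]$. They define a sequential instrument $\mathcal I_\mu$.

*Linearization.* Let $G:=\Gamma_\theta^{\otimes m}$ and $G':=[I+\delta\cdot L^{(m)}]$. Both are supported on $E^{\otimes m}$, and they differ by $o(n^{-1/2})$. Thus $G\pm(G'-G)/(2t)$ are combs for some $t=o(n^{-1/2})$.

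The operators $G$ and $G'$ are mixtures of these two combs, with weights $(\frac12,\frac12)$ and $(\frac12+t,\frac12-t)$ respectively. The strategy distance between $N$ copies of them is therefore $O(t\sqrt N)=o(1)$. It remains to simulate $N$ uses of $\mathcal I_\delta$.

*The simulator.* After $a$ blocks with outcomes $y_1,\dots,y_a$, put

$$
s_a:=\sum_{b\le a}y_b,\qquad v_a:=\sum_{b\le a}y_by_b^T.
$$

Given the program value $x$, the simulator applies $\mathcal I_{\mu_{a+1}}$ in the next block, where

$$
\mu_{a+1}:=(T-v_a)^{-1}(x-s_a)
$$

if $T-v_a\ge\varepsilon n$ and $|x-s_a|\le n^{3/5}$. Otherwise it sets $\mu_{a+1}:=0$. In either case $\mu_{a+1}=O(n^{-2/5})$, so this is a valid comb for large $n$.

*Comparison.* Fix a protocol. Let $\sigma(\mathbf y)\ge0$ be its unnormalized final state when $\mathcal I_0$ is used throughout and gives the outcome sequence $\mathbf y$. The target and simulated states are $\sum w(\mathbf y)\sigma(\mathbf y)$ and $\sum\tilde w(\mathbf y)\sigma(\mathbf y)$, where

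$$
w(\mathbf y):=\prod_a(1+\delta\cdot y_a),\qquad\tilde w(\mathbf y):=\int p_\theta(x)\prod_a(1+\mu_a\cdot y_a)\,dx.
$$

Call $\mathbf y$ *good* if $|s_a|\le n^{3/5}/4$ for all $a$ and $v_N\le T-\varepsilon n$. Under $\mathcal I_\delta$, (7.1) shows that each outcome has conditional mean $O(n^{-1/2})$ and conditional second moment at most $(1+o(1))m(J(\theta_c)+\varepsilon)$. By Azuma's inequality, $\mathbf y$ is good with probability $1-o(1)$, uniformly over protocols.

Let $\mathbf y$ be good and $|x|\le n^{3/5}/2$. Let $h_a(x)$ be the Gaussian density with mean $s_a$ and covariance $T-v_a$. Put

$$
g:=\mu_a\cdot y_a=O(n^{-2/5}),\qquad\beta:=y_a^T(T-v_{a-1})^{-1}y_a=O(n^{-1}).
$$

The formulas for the inverse and determinant of a rank-one perturbation give

$$
\ln\frac{h_a}{h_{a-1}}=g-\frac\beta2-\frac{(g-\beta)^2}{2(1-\beta)}-\frac12\ln(1-\beta)=\ln(1+g)+O(n^{-6/5}).
$$

Summing over $a$, we obtain $\prod_a(1+\mu_a\cdot y_a)=(1+o(1))h_N(x)/h_0(x)$. Completing the square gives

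$$
p_\theta(x)\frac{h_N(x)}{h_0(x)}=e^{\delta\cdot s_N-\delta^Tv_N\delta/2}\;h_N\big(x-(T-v_N)\delta\big).
$$

The last density has mass $1-o(1)$ on $|x|\le n^{3/5}/2$. Its prefactor equals $(1+o(1))w(\mathbf y)$, because $N|\delta|^3\to0$. Hence $\tilde w(\mathbf y)\ge(1-o(1))w(\mathbf y)$ for every good sequence.

The two final states thus dominate a common positive operator of trace $1-o(1)$. Their distance is therefore $o(1)$. ∎

**Proof of Theorem 3.** The converse is Proposition 7. For achievability, fix a smooth, compactly supported function $w$ with $\sum_{c\in\mathbb Z^d}w(u-c)^2=1$. For a constant $\Lambda$, set

$$
\theta_c:=\Lambda c/\sqrt n,\qquad w_c(\theta):=w(\sqrt n\,\theta/\Lambda-c).
$$

Apply Proposition 12 at every center whose window meets $\Theta$, and join the programs. The error is $o(1)$ by convexity. By (4.3), the Fisher information is at most

$$
n\left(J(\theta)+3\varepsilon+o(1)+O(\Lambda^{-2})\right).
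$$

Taking $\varepsilon$ small and $\Lambda$ large completes the proof. ∎

## 8 Consequences and examples

In this section there is one parameter.

### 8.1 The largest additive Fisher information of channels

For states, the RLD Fisher information is the largest monotone metric [20]. The following is a counterpart for channels.

**Corollary 13.** *Let $\mathbf I$ be a function of a channel family and a parameter value. Suppose that it is additive under tensor powers, and that it never exceeds the Fisher information of a program simulating the family exactly near that value. Then $\mathbf I\le C$ on regular families, and $\mathbf I\le\widehat I_F$ on families of full Choi rank. On regular families, $C$ itself has both properties.*

**Proof.** Proposition 10 gives $m\mathbf I\le m(C+\varepsilon)$. Proposition 6 with $n=1$ gives the second property for $C$.

For additivity, take a state on $E^{\otimes n}$ in the range of $(\Phi^\dagger)^{\otimes n}$. Its one-party marginals lie in the range of $\Phi^\dagger$, and the cross terms $L^aL^b$ with $a\neq b$ have zero expectation. The value of $C$ for $n$ uses is therefore at most $nC$. Products of virtual states attain this bound. ∎

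### 8.2 Quantum programs

The argument of Section 6.3 also applies when the program is a quantum state. Let $I^{\rm reg}(\theta)$ be the regularized SLD Fisher information of the channel family.

**Proposition 14.** *Suppose that the family has full Choi rank. For every $\varepsilon>0$ and all large $n$, there is a state family with SLD Fisher information at most $n(I^{\rm reg}(\theta)+\varepsilon)$, from which a fixed sequential device produces $\mathcal N_\theta^{\otimes n}$ exactly for all $\theta\in\Theta$. No smaller rate is possible.*

**Proof.** The lower bound is data processing. For the construction, let $V$ be a Stinespring isometry at $\theta_0$. The Kraus span condition of [19, Theorem 2] holds at full Choi rank. That theorem gives an operator $\dot V$ such that

$$
V^\dagger\dot V=0,\qquad4\|\dot V\|_\infty^2=I^{\rm reg}(\theta_0),
$$

and $\partial_\theta\mathcal N_\theta(\rho)$ is the partial trace of $\dot V\rho V^\dagger+V\rho\dot V^\dagger$.

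Take $\lambda>\|\dot V\|_\infty^2$. Adding to $\dot V$ a component in a new, orthogonal part of the environment, we can arrange $\dot V^\dagger\dot V=\lambda I$ without changing that partial trace. As in [7], the map

$$
|0\rangle|\varphi\rangle\mapsto V|\varphi\rangle,\qquad|1\rangle|\varphi\rangle\mapsto\lambda^{-1/2}\dot V|\varphi\rangle
$$

is then an isometry.

With probability $1-\eta$, use this isometry on the program $\cos(k\delta)|0\rangle+\sin(k\delta)|1\rangle$, where $k:=\sqrt\lambda/(1-\eta)$ and $\delta:=\theta-\theta_0$. The remainder equals $\eta\Gamma_{\theta_0}$ at $\theta_0$ and has zero derivative there. Because the Choi rank is full, it can be simulated classically as in Proposition 10. The total SLD Fisher information at $\theta_0$ is $4\lambda/(1-\eta)$.

The function $I^{\rm reg}$ is lower semicontinuous, since it is a supremum of continuous functions over block lengths and inputs. The required bound therefore holds near $\theta_0$. Join the programs as in the proof of Theorem 4. Inequality (4.3) holds for quantum programs by the classical–quantum decomposition of the SLD Fisher information [1]. ∎

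### 8.3 Examples

*Generalized amplitude damping.* This channel has full Choi rank when its loss $\gamma$ and noise $N$ lie in $(0,1)$. The RLD formulas computed in [1] are therefore exact simulation costs. For a phase $\varphi$ encoded by $e^{-i\varphi\sigma_Z}$ before the channel, the cost per use is

$$
\frac{4(1-\gamma)\left(1-\gamma\min\{N,1-N\}\right)}{\gamma^2N(1-N)}.
$$

*An unknown branching ratio.* Fix $\gamma\in(0,1)$. For $\theta$ in a compact subinterval of $(0,1)$, consider the channel from a qubit to a four-level system with Kraus operators

$$
|0\rangle\langle0|+\sqrt{1-\gamma}\,|1\rangle\langle1|,\qquad\sqrt{\gamma\theta}\,|2\rangle\langle1|,\qquad\sqrt{\gamma(1-\theta)}\,|3\rangle\langle1|.
$$

The family is regular, and $Q_\theta(X)=\gamma X_{11}/(\theta(1-\theta))$. The Kraus operators have orthogonal ranges. A Hermitian $X$ of trace one is therefore virtual exactly when $X_{11}\ge0$ and $1-\gamma X_{11}\ge0$. It follows that

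$$
\widehat I_F(\theta)=\frac{\gamma}{\theta(1-\theta)},\qquad C(\theta)=\frac1{\theta(1-\theta)}.
$$

An exact simulator needs the Fisher information of one $\theta$-coin per use, however rarely a decay occurs. With vanishing error, a fraction $\gamma$ of this amount suffices. Thus, without a rank assumption, the RLD Fisher information is not the cost of exact local simulation.

## 9 Conclusion

We have determined the classical Fisher information needed to simulate many uses of a regular family of quantum channels. With vanishing error it is the RLD Fisher information. With no error it is the extension of that quantity to virtual states. This settles the reverse estimation question of [1] asymptotically for such families, including families with several parameters.

Our theorems do not cover points at which the Choi rank changes while the RLD Fisher information remains finite. We have also not determined the optimal finite-$n$ correction to either cost.

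## Appendix A. Technical lemmas

**Lemma 15 (Joint measurement).** *Let $L_1,\dots,L_d$ be Hermitian on $E$, and let $q(\omega)_{ij}=\operatorname{Tr}[\omega L_iL_j]$. Let $\Sigma$ be a continuous function from states to real symmetric matrices, with $\Sigma(\omega)>q(\omega)$ for every state. For each $\varepsilon>0$, there are $k\ge2$ and Hermitian operators $Z_{ij}$ on $E^{\otimes k}$ such that*

$$
\left|\operatorname{Tr}[\omega^{\otimes k}Z_{ij}]-\Sigma(\omega)_{ij}\right|\le\varepsilon\quad\text{for all }\omega.
$$

*Moreover, for all large $m$ there is a POVM on $E^{\otimes m}$ with first moments exactly $L_j^{(m)}$ and second moments*

$$
\sum_{a\ne b}L_i^aL_j^b+m\operatorname{Sym}_m(Z_{ij})+o(m), \tag{A.1}
$$

*where the remainder is measured in operator norm.*

**Proof.** Write $A\circ A':=(AA'+A'A)/2$ and $B_{ij}:=\frac i2[L_i,L_j]$. Then $q(\omega)=R(\omega)-iB(\omega)$, where

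$$
R(\omega)_{ij}:=\operatorname{Tr}[\omega\,L_i\circ L_j],\qquad B(\omega)_{ij}:=\operatorname{Tr}[\omega B_{ij}].
$$

These matrices are real, and they are symmetric and antisymmetric respectively.

*A fixed pointer.* Fix a real matrix $G>0$ and consider $r$ copies of $E$. Take a pointer in $L^2(\mathbb R^d)$ with momentum $\xi$ and position $\hat x_j=i\partial/\partial\xi_j$. Prepare it in the centered real Gaussian state with position covariance $rG$ and momentum covariance $(4rG)^{-1}$.

For Hermitian $H_1,\dots,H_d$, apply $e^{-i\xi\cdot H^{(r)}}$ and measure the position. In the Heisenberg picture, the measured observables are the commuting operators $\hat x_j+H_j(\xi)^{(r)}$, where

$$
H_j(\xi):=\int_0^1e^{is\xi\cdot H}H_je^{-is\xi\cdot H}ds=H_j+\tfrac i2[\xi\cdot H,H_j]+O(|\xi|^2).
$$

We have $\mathbb E_\xi H_j(\xi)=H_j+O(1/r)$, uniformly on bounded sets of $H$. Apply Brouwer's theorem to $H\mapsto L+H-\mathbb E_\xi H(\xi)$. For large $r$, it gives $H=L+O(1/r)$ with $\mathbb E_\xi H(\xi)=L$. The first moments are then exactly $L_j^{(r)}$.

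The fluctuation $H_j(\xi)^{(r)}-L_j^{(r)}$ has mean zero and equals $\sum_l\xi_lB_{lj}^{(r)}+O(1+r|\xi|^2)$. The pointer wave function is real, so the symmetrized product of $\hat x_i$ with a function of $\xi$ has mean zero. The second moments are therefore

$$
L_i^{(r)}\circ L_j^{(r)}+rG_{ij}+\frac1{4r}\sum_{l,l'}(G^{-1})_{ll'}\,B_{li}^{(r)}\circ B_{l'j}^{(r)}+O(\sqrt r). \tag{A.2}
$$

*Choice of the pointer.* Set

$$
G(\omega):=\tfrac12\left(\Sigma(\omega)-R(\omega)\right),\qquad W(\omega):=G(\omega)-\tfrac14B(\omega)^TG(\omega)^{-1}B(\omega).
$$

The hypothesis and its complex conjugate give $2G\pm iB>0$. Hence $G>0$ and $\|G^{-1/2}BG^{-1/2}\|_\infty\le2$, which implies $W\ge0$.

Perform state tomography on $k-2$ copies, with finitely many effects $T_s$ and estimates $\hat\omega_s$. Choose the procedure so that the estimate converges in probability, uniformly in $\omega$, as $k\to\infty$. Write $G_s:=G(\hat\omega_s)$ and $W_s:=W(\hat\omega_s)$, and define

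$$
Z_{ij}:=\sum_sT_s\otimes\Big[(L_i\circ L_j)\otimes I+(G_s+W_s)_{ij}+\tfrac14\sum_{l,l'}(G_s^{-1})_{ll'}B_{li}\otimes B_{l'j}\Big].
$$

By uniform continuity, $\operatorname{Tr}[\omega^{\otimes k}Z_{ij}]$ converges uniformly to $(R+2G)(\omega)_{ij}=\Sigma(\omega)_{ij}$. Fix $k$ large enough.

*The measurement.* Permute the $m$ copies uniformly at random, and perform the tomography on the first $k-2$. On outcome $s$, measure the remaining $r=m-k+2$ copies with the pointer $G_s$. Add independent centered Gaussian noise of covariance $rW_s$, and multiply the result by $m/r$.

The first moments are exactly $L_j^{(m)}$. In the second moments, the first term of (A.2) contributes $\sum_{a\ne b}L_i^aL_j^b$ with coefficient

$$
\frac{m^2}{r^2}\cdot\frac{r(r-1)}{m(m-1)}=1+O(m^{-2}).
$$

All remaining terms add up to $m\operatorname{Sym}_m(Z_{ij})+O(\sqrt m)$. This proves (A.1). ∎

**Lemma 16 (Adjusting second moments).** *Let a POVM on $\mathbb R^d$ have finite second moments $Y''_{ij}$. Let $Y'_{ij}=Y'_{ji}$ be Hermitian, with $\|Y'_{ij}-Y''_{ij}\|_\infty\le\tau$ for some $\tau>0$. Then there is a finitely supported POVM $P$ with the same first moments, with second moments $Y'_{ij}+6d\tau\,\delta_{ij}I$, and with $P(0)>0$.*

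**Proof.** Write the given POVM as an operator-valued density with respect to its normalized trace. By Carathéodory's theorem, we may assume that it is finitely supported. Multiply its effects by $1-\eta$ and its outcomes by $(1-\eta)^{-1}$. This preserves the first moments.

The second moments still to be supplied are

$$
D_{ij}:=Y'_{ij}+6d\tau\delta_{ij}I-(1-\eta)^{-1}Y''_{ij}.
$$

For small $\eta$, we have $\|D_{ij}-6d\tau\delta_{ij}I\|_\infty\le2\tau$. Then $D=\sum_vvv^T\otimes A_v$, where for $i<j$

$$
A_{e_i+e_j}:=D_{ij}+2\tau,\qquad A_{e_i-e_j}:=2\tau,
$$

and

$$
A_{e_i}:=D_{ii}-\sum_{j\ne i}(D_{ij}+4\tau).
$$

All of these operators are positive semi-definite. Add the effect $A_v/(2t^2)$ at each outcome $\pm tv$, and the effect $\eta I-t^{-2}\sum_vA_v$ at the origin. The last effect is positive definite for large $t$. ∎

**Lemma 17 (A slowly varying density).** *There are a constant $c$ and a smooth, positive, even probability density $\phi$ on $\mathbb R^d$, with finite covariance, such that*

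$$
|(u_1\cdot\nabla)\cdots(u_k\cdot\nabla)\phi|\le c^k\phi
$$

*for every $k$ and all unit vectors $u_1,\dots,u_k$.*

**Proof.** Let $g\ge0$ be a nonzero even Schwartz function whose Fourier transform has compact support. Let $\phi$ be the normalized convolution of $g$ with $(1+|x|)^{-d-3}$. Then $\phi$ is positive and even, it has finite covariance, and

$$
\phi(x-y)\le(1+|y|)^{d+3}\phi(x).
$$

Choose a Schwartz function $\chi$ whose Fourier transform equals one on the support of that of $g$. Every derivative $f$ of $\phi$ satisfies $f=f*\chi$. If $|f|\le a\phi$ and $u$ is a unit vector, then

$$
|u\cdot\nabla f|=|f*(u\cdot\nabla\chi)|\le a\,\phi\int|\nabla\chi(y)|(1+|y|)^{d+3}dy.
$$

The claim follows by induction on $k$, with $c$ equal to the last integral. ∎
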